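# Boundary Geometry and Lipschitz Bounds for Brenier Maps onto Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d\ge2$, and let $K\subset\mathbb R^d$ be a convex body of diameter $D$ with the origin in its interior. Let $\ell(K)$ be the length of the longest segment in $K$ whose midpoint is not interior to $(1-1/d)K$. We prove that the Brenier map $T$ from the standard Gaussian to the uniform measure on $K$ satisfies
$$cD/\sqrt d\le\operatorname{Lip}(T)\le C\bigl(D/\sqrt d+\ell(K)\bigr)$$
with universal constants. For unit balls of norms with a fixed quadratic modulus of convexity, the Lipschitz constant therefore has the exact order $D/\sqrt d$.

We then consider uniform measures on two convex bodies with principal curvatures in $[1,\kappa]$. If the curvature of one of them is also Lipschitz, with a constant controlled by $\kappa$, the Brenier map is bi-Lipschitz with a constant polynomial in $\kappa$ and independent of $d$. This applies whenever one body is the unit ball. Curvature bounds alone do not suffice for general pairs: for a universal $\kappa$ and every $d\ge4$, we construct a pair with $\operatorname{Lip}(T)\ge c(d/\log d)^{1/3}$.

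## 1. Introduction

### 1.1 The problem

Kolesnikov asked for effective bounds on the Lipschitz constant of the Brenier map [5] from the Gaussian measure to the uniform measure on a convex body $K$ [17, Problem 4.1]. His estimate was $C\sqrt d\operatorname{diam}(K)$. Gwóźdź [15] improved it to $\operatorname{diam}(K)/\sqrt{2\pi}$ and showed that thin boxes asymptotically attain this value.

Thin boxes behave like intervals. For the Euclidean ball, the true constant is smaller by a factor of order $\sqrt d$. The diameter does not detect this gain. Neither does Caffarelli's contraction theorem [7], since the potential of a uniform measure is constant on its support. The gain comes from the shape of the boundary.

This raises the question of how far the geometry of the boundary can replace the Hessian of the potential in Caffarelli's theorem. For the Gaussian source, we show that the diameter can be replaced by the length of chords near the boundary, up to a term which no transport map can avoid. When the source is also a convex body, the natural analogue of Caffarelli's theorem would be a dimension-free estimate in terms of the principal curvatures of the two boundaries. We prove such an estimate when one body is a ball, and disprove it in general.

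### 1.2 Notation

Throughout, $d\ge2$, $\gamma_d$ is the standard Gaussian measure, and $B(x,r)$ is a closed ball. A convex body $K$ has volume $|K|$, support function $h_K$ and, if $0\in\operatorname{int}K$, gauge $\|\cdot\|_K$. For a Brenier potential $\Phi$, we write $T=\nabla\Phi$ and $A=\nabla^2\Phi$, and $\Psi$ is the Legendre transform of $\Phi$. We set $A[v]=\Phi_{vv}=\langle Av,v\rangle$. Lipschitz constants refer to continuous representatives.

For $\kappa\ge1$, we call $K$ **$\kappa$-pinched** if $|\cdot|-h_K$ and $h_K-\kappa^{-1}|\cdot|$ are convex. For a $C^2$ boundary, this means that all principal curvatures lie in $[1,\kappa]$. We call $K$ **$\kappa$-regular** if, in addition, $h_K\in C^2(\mathbb R^d\setminus\{0\})$ and
$$\|\nabla^2h_K(u)-\nabla^2h_K(v)\|_{\rm op}\le\kappa|u-v|\qquad(u,v\in\mathbb S^{d-1}).$$
The unit ball is $\kappa$-regular for every $\kappa\ge1$.

### 1.3 Main results

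For a convex body $K$ with $0\in\operatorname{int}K$, define
$$\ell(K):=\sup\Bigl\{|y-y'|:\ y,y'\in K,\ \Bigl\|\frac{y+y'}2\Bigr\|_K\ge1-\frac1d\Bigr\}\le\operatorname{diam}(K).$$

**Theorem 1.1 (Boundary chord theorem).** *Let $K\subset\mathbb R^d$ be a convex body of diameter $D$ with $0\in\operatorname{int}K$. The Brenier map $T$ from $\gamma_d$ to the uniform measure on $K$ satisfies*
$$\frac{D}{14\sqrt d}\le\operatorname{Lip}(T)\le C\Bigl(\frac D{\sqrt d}+\ell(K)\Bigr),$$
*where $C$ is universal. The lower bound holds for every map transporting $\gamma_d$ to this measure.*

No symmetry or smoothness is assumed, and any interior point may serve as the origin.

**Corollary 1.2 (Uniformly convex targets).** *In the setting of Theorem 1.1, the following hold.*

1. *If $K=-K$ and $\|(y+y')/2\|_K\le1-\alpha\|y-y'\|_K^p$ for all $y,y'\in K$, where $p\ge2$ and $\alpha>0$, then $\operatorname{Lip}(T)\le CD(\alpha d)^{-1/p}$.*
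2. *If $K$ is an intersection of balls of radius $R$, then $\operatorname{Lip}(T)\le C\sqrt{RD/d}$.*

When $p=2$, the Brenier map thus has the least Lipschitz constant among all transport maps, up to the factor $C/\sqrt\alpha$. By [2], this covers unit balls of subspaces of $L_q$ and of the Schatten class $S_q$ for fixed $q\in(1,2]$, in every linear position.

Our second result concerns compact sources. It allows non-log-concave densities whose potentials have size proportional to $d$.

**Theorem 1.3 (Two convex bodies).** *There is a universal $N$ with the following property. Let $\Omega,K\subset\mathbb R^d$ be $\kappa$-pinched, and assume that at least one of them is $\kappa$-regular. Set $\theta=(2\kappa)^{-N}$. Let $V:\Omega\to\mathbb R$ and $W:K\to\mathbb R$ be $\theta d$-Lipschitz, and suppose that*
$$\tfrac{\theta d}2|\cdot|^2-V\qquad\text{and}\qquad W+\tfrac{\theta d}2|\cdot|^2$$
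*are convex. Then the Brenier map from $\mu\propto e^{-V}\mathbf 1_\Omega$ to $\nu\propto e^{-W}\mathbf 1_K$ satisfies*
$$\operatorname{Lip}(T)\le(2\kappa)^N.$$
*For uniform measures, the same bound holds for $T^{-1}$.*

If one body is the ball, only the curvature bounds of the other remain. This gives a statement that does not mention optimal transport.

**Corollary 1.4 (Pinched bodies and the ball).** *Every $\kappa$-pinched body $K$ is the image of the unit ball $B$ under a $(2\kappa)^N$-bi-Lipschitz map with constant Jacobian. In particular, the Neumann eigenvalues satisfy*
$$(2\kappa)^{-2N}\lambda_j(B)\le\lambda_j(K)\le(2\kappa)^{2N}\lambda_j(B)\qquad\text{for every }j.$$

The regularity assumption in Theorem 1.3 cannot be dropped.

**Theorem 1.5 (Failure for general pinched pairs).** *There are universal constants $\kappa_0$ and $c>0$ with the following property. For every $d\ge4$, there are a $\kappa_0$-pinched body $\Omega\subset\mathbb R^d$ and a reflection $J$ such that the Brenier map between the uniform measures on $\Omega$ and $J\Omega$ satisfies*
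$$\operatorname{Lip}(T)\ge c\,(d/\log d)^{1/3}.$$

By Corollary 1.4, these two bodies admit a volume-preserving map with a universal bi-Lipschitz constant. The growth in Theorem 1.5 is therefore caused by optimality of the transport.

### 1.4 Constants

In Section 3, $C$ denotes a quantity bounded by a universal power of $2\kappa$. Elsewhere, $C$ and $c$ are positive universal constants. Their values may change between lines, but never depend on $d$. We do not optimise them.

### 1.5 Related works

**Dimension-free estimates.** The diameter bound of [15] holds for all log-concave targets on $K$, whereas Theorem 1.1 concerns the uniform measure. This restriction matters, because a log-concave measure on a ball may concentrate near a diameter. Other recent dimension-free estimates, such as [1, 16], obtain their coercivity from the potentials.

**Uniformly convex bodies.** The depth $1/d$ is the scale of the Gromov–Milman concentration theorem [14]. Logarithmic Sobolev and isoperimetric inequalities for uniformly convex bodies were obtained by Bobkov and Ledoux [3] and by Milman and Sodin [19], using radial maps which are not optimal in general. See also [18] for Poincaré and logarithmic Sobolev inequalities on convex sets. These results do not bound the Brenier map.

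**Boundary regularity.** Global smoothness for uniformly convex domains is due to Delanoë [13] in the plane, and to Caffarelli [6] and Urbas [21] in general. Chen, Liu and Wang [8] proved global $C^{2,\alpha}$ estimates for convex $C^{1,1}$ domains, and Collins and Tong [10] for convex $C^{1,\alpha}$ domains. At corners, Lipschitz continuity can fail [9]. The constants in these estimates depend on $d$. Theorem 1.5 shows that this dependence is unavoidable in the $C^{1,1}$ class, even under uniform convexity.

**Methods.** Lemma 2.3 uses the translated corrector and the spectral Jensen inequality of [15], which build on a one-dimensional argument of Kolesnikov. Weighted second derivative estimates go back to Pogorelov, and weighted second differences appear in [11]. Section 3 follows Urbas's division into obliqueness, normal and tangential estimates [21] (see also [4, 20]). The identities (3.3)–(3.5) and the first case of Lemma 3.4 come from that method.

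### 1.6 Proof strategy

For the Gaussian source, we take second differences of $\Phi$ with a step that varies with $x$. Its length is an affine function of $\Phi(x/2)$. If the corresponding chord of $K$ is long, the Hessian of the step length adds a positive matrix to the maximum principle inequality. Minkowski's determinant inequality then shows that its coefficient is $O(1/d)$. This controls second differences at unit scale, and the translated corrector turns that control into a Hessian bound.

For two bodies, let $M$ bound the Hessian, and let $m_0$ bound its tangential part on the boundary. The classical estimate for the normal part is a power of $M$ whose exponent tends to one as $d\to\infty$. We instead bound the normal part by $C(1+m_0)$, using the Bregman divergence of $\Phi$ as a barrier. The linearised operator maps this barrier to a quantity of order $d$, which matches the lower bound $\operatorname{tr}A^{-1}\ge d/(2\kappa)$. A tangential estimate $m_0^2\le C(\sigma M^2+\sigma^{-3}M)$, with $\sigma$ small, then closes the argument.

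The counterexample is invariant under rotations of $d-2$ variables. A bi-Lipschitz Brenier map must almost preserve those variables. This forces it to follow a prescribed boundary curve, along which the source and target normals become orthogonal.

### 1.7 Organisation

Sections 2 and 3 contain the maximum principle estimates. Section 4 completes the proofs of the positive results, and Section 5 proves Theorem 1.5. Section 6 discusses optimality and open questions.

## 2. Maximum principle estimates for the Gaussian source

### 2.1 Growth of the potential

Let $K$ and $T$ be as in Theorem 1.1, and let $\nu$ be the uniform measure on $K$. By [12, Theorem 1.1], $T$ is a smooth diffeomorphism from $\mathbb R^d$ onto $\operatorname{int}K$. Hence
$$\det A(x)=|K|(2\pi)^{-d/2}e^{-|x|^2/2}.\tag{2.1}$$
We have $\Phi\le\Phi(0)+h_K$, and $\Phi\ge h_{K'}-\max_{K'}\Psi$ for every convex body $K'\subset\operatorname{int}K$. It follows that
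$$\Phi(x)=h_K(x)+o(|x|)\qquad(|x|\to\infty).\tag{2.2}$$
In particular, $\Phi$ is coercive. We normalise it by $\min\Phi=0$.

**Lemma 2.1 (Growth).** *We have $0\le\Phi(x)\le7D\sqrt d+D|x|$.*

*Proof.* Markov's inequality gives $\gamma_d(|x|>r)\le2^{d/2}e^{-r^2/4}$. Consequently, for every Borel set $E$ and integer $j\ge0$,
$$\nu(E)\ge2^{-jd}\quad\Longrightarrow\quad T(x)\in E\ \text{ for some }|x|\le2\sqrt{(j+1)d}.\tag{2.3}$$
Choose such points $x_j$ with $y_j:=T(x_j)\in2^{-j}K$, starting from $x_0=0$. By convexity,
$$\Psi(y_{j+1})-\Psi(y_j)\le\langle x_{j+1},y_{j+1}-y_j\rangle\le2^{1-j}D\sqrt{(j+2)d}.$$
The sum of the right-hand sides is at most $7D\sqrt d$. Since $\Psi(y_0)=-\Phi(0)$ and $\Psi(y_j)\to\Psi(0)=0$, we get $\Phi(0)\le7D\sqrt d$. Finally, $|T|\le D$. ∎

### 2.2 Second differences with a variable step

**Proposition 2.2 (Unit scale).** *Let $L:=\ell(K)+D/\sqrt d$. For every $x\in\mathbb R^d$ and $v\in\mathbb S^{d-1}$,*
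$$\Phi(x+v)+\Phi(x-v)-2\Phi(x)\le CL.$$

*Proof.* Set $\tau:=v/(dL)$ and $g(x):=dL+2\Phi(x/2)$. With $r:=|x|/\sqrt d$, Lemma 2.1 and the bound $D\sqrt d\le dL$ give
$$dL\le g(x)\le dL(15+r),\qquad|\langle\tau,\nabla g(x)\rangle|\le d^{-1/2}.\tag{2.4}$$
Write $x_\pm:=x\pm g(x)\tau$, and consider
$$F(x):=\tfrac12\bigl(\Phi(x_+)+\Phi(x_-)\bigr)-\Phi(x)-g(x)/d.$$
We show that $F\le CL$.

*Behaviour at infinity.* Suppose that $y\pm z\in K$. We claim that
$$2|z|\le\ell(K)\max\{1,\ d(1-\|y\|_K)\}.$$
For $\|y\|_K\ge1-1/d$, this is the definition of $\ell(K)$. Otherwise, write $y=\|y\|_Kb$ with $b\in\partial K$, and contract the segment towards $b$ by the factor $1/(d(1-\|y\|_K))$. The new midpoint has gauge $1-1/d$, which proves the claim. Therefore
$$\|y\|_K+\langle z,\tau\rangle\le1+\frac1{2d}.$$
Now choose $y\pm z\in K$ at which $h_K(x_\pm)$ are attained. Since $g=h_K+o(|x|)$ by (2.2),
$$\tfrac12\bigl(h_K(x_+)+h_K(x_-)\bigr)=\langle y,x\rangle+g(x)\langle z,\tau\rangle\le\Bigl(1+\frac1{2d}\Bigr)h_K(x)+o(|x|).$$
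Thus $F\le-h_K/(2d)+o(|x|)$, and $F$ attains its maximum.

*The maximum point.* Let $x$ be a maximum point. We may assume that $F(x)>0$. Set
$$\beta:=\tfrac12\langle T(x_+)-T(x_-),\tau\rangle-1/d.$$
Convexity of $\Phi$ gives $F(x)\le\beta g(x)$, so $\beta>0$. With $J_\pm:=\mathrm{Id}\pm\tau\otimes\nabla g(x)$, the inequality $\nabla^2F(x)\preceq0$ reads
$$\tfrac12J_+^\top A(x_+)J_++\tfrac12J_-^\top A(x_-)J_-+\tfrac\beta2A(x/2)\preceq A(x).$$
We apply Minkowski's determinant inequality, and then the arithmetic–geometric mean inequality to the first two terms. By (2.1),
$$\bigl(1-\langle\tau,\nabla g\rangle^2\bigr)^{1/d}e^{-g^2|\tau|^2/(2d)}+\tfrac\beta2e^{3r^2/8}\le1.$$
By (2.4), the first term is at least $1-1/d-(15+r)^2/(2d)$. Hence
$$F(x)\le\beta g(x)\le L(15+r)\bigl(2+(15+r)^2\bigr)e^{-3r^2/8}\le CL.$$

*Conclusion.* For arbitrary $x$, put $t:=g(x)/(dL)\ge1$. The bound on $F$ gives
$$\Phi(x+tv)+\Phi(x-tv)-2\Phi(x)\le2(t+C)L.$$
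The second difference is a convex function of the step and vanishes at zero. Its value at step one is therefore at most $2(t+C)L/t\le CL$. ∎

### 2.3 From unit scale to the Hessian

**Lemma 2.3 (Self-improvement).** *Let $v\in\mathbb S^{d-1}$. If $\Phi(x+v)+\Phi(x-v)-2\Phi(x)\le H$ for all $x$, then $\Phi_{vv}\le CH$.*

*Proof.* For $0\le s\le1$, let $G_s(x):=\Phi(x+sv)-\Phi(x)-s\langle T(x),v\rangle$. By convexity and the hypothesis, $0\le G_s\le H$.

Write $\mathcal Lf:=\operatorname{tr}(A^{-1}\nabla^2f)$ and $R_s:=A(x)^{-1/2}A(x+sv)A(x)^{-1/2}$. Equation (2.1) and its first two derivatives give, as in [15, Lemma 2.3],
$$\mathcal L\Phi=d,\qquad\mathcal L\Phi_{vv}\ge-1,\qquad\mathcal LG_s=\operatorname{tr}R_s-d-\log\det R_s-s^2/2.$$
The ratio $q(s):=\Phi_{vv}(x+sv)/\Phi_{vv}(x)$ is a convex combination of the eigenvalues of $R_s$. Since $t-1-\log t$ is convex and nonnegative,
$$\mathcal LG_s\ge q(s)-1-\log q(s)-s^2/2.$$

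The function $\Phi_{vv}$ is bounded by [15, Corollary 1.2]. Hence, for $0<\varepsilon<1/(2d)$, the function
$$U:=\Phi_{vv}+\int_0^1G_s\,ds-\varepsilon\Phi$$
attains its maximum at some $x$. There $\mathcal LU\le0$, so $\int_0^1(q-1-\log q)\,ds\le2$. Restricting the integral to $[0,1/2]$ gives $2\int_0^{1/2}\log q\,ds\ge-5$. By Jensen's inequality,
$$H\ge G_1(x)=\Phi_{vv}(x)\int_0^1(1-s)q(s)\,ds\ge\tfrac14e^{-5}\Phi_{vv}(x).$$
Thus $\Phi_{vv}-\varepsilon\Phi\le\max U\le(4e^5+1)H$ everywhere. Let $\varepsilon\downarrow0$. ∎

## 3. Maximum principle estimates for two smooth bodies

### 3.1 The smooth setting

We make the following assumptions in this section.

- **(S1)** The bodies $\Omega$ and $K$ are $\kappa$-pinched and have $C^\infty$ boundaries. At least one is $\kappa$-regular.
- **(S2)** The potentials $V$ and $W$ are smooth near $\Omega$ and $K$. For some $0<\theta\le1/(100\kappa^2)$, they satisfy on these bodies
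$$|\nabla V|,|\nabla W|\le\theta d,\qquad\nabla^2V\preceq\theta d\,\mathrm{Id},\qquad\nabla^2W\succeq-\theta d\,\mathrm{Id}.$$

For smooth uniformly convex bodies and smooth positive densities, $\Phi$ is smooth up to the boundary, $A\succ0$, and $T:\Omega\to K$ is a diffeomorphism [6, 21]. We use this theorem only qualitatively.

For $x\in\partial\Omega$, write $y=T(x)$, and let $n$ and $n^*$ be the outer unit normals of $\Omega$ at $x$ and of $K$ at $y$. A subscript $0$ denotes evaluation at a chosen $x_0\in\partial\Omega$. On $\Omega$, define
$$p(x):=\langle n_0,x_0-x\rangle,\qquad q(x):=\langle n_0^*,y_0-T(x)\rangle.$$

The two convex functions in the definition of pinching lie above their tangents at $n_0$. This gives $B(x_0-n_0/\kappa,1/\kappa)\subset\Omega\subset B(x_0-n_0,1)$. In particular, $\operatorname{diam}\Omega\le2$. Together with monotonicity of the gradient of $h_\Omega-\kappa^{-1}|\cdot|$, it yields
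$$\tfrac12|x-x_0|^2\le p(x)\le\tfrac\kappa2|x-x_0|^2,\qquad|n-n_0|\le\kappa|x-x_0|\qquad(x\in\partial\Omega).\tag{3.1}$$

Let $S_0$ be the shape operator at $x_0$, extended by $S_0n_0=0$. On $n_0^\perp$, it is the inverse of $\nabla^2h_\Omega(n_0)$. If $\Omega$ is $\kappa$-regular, then
$$|n-n_0-S_0(x-x_0)|\le\Gamma p(x)\qquad(x\in\partial\Omega)\tag{3.2}$$
for some $1\le\Gamma\le C$. Indeed, $x=\nabla h_\Omega(n)$, and integration along a great circle gives $x-x_0=\nabla^2h_\Omega(n_0)(n-n_0)+O(\kappa|n-n_0|^2)$. Apply $S_0$, and use $\langle n-n_0,n_0\rangle=-|n-n_0|^2/2$ and (3.1). The analogues of (3.1) and, when $K$ is regular, of (3.2) hold for $y$, $n^*$ and $q$.

On the boundary, the symmetric matrix $A$ maps $n^\perp$ onto $(n^*)^\perp$ and inward vectors to inward vectors. Therefore
$$An^*=\lambda n,\qquad\lambda>0,\qquad\chi:=\langle n,n^*\rangle=A[n^*]/\lambda>0.\tag{3.3}$$
Let $\pi_xv:=v-\langle v,n\rangle n^*/\chi$ be the projection onto $n^\perp$ along $n^*$. Then
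$$A[v]=a(x,v)+\frac\lambda\chi\langle v,n\rangle^2,\qquad a(x,v):=A(x)[\pi_xv].\tag{3.4}$$

Let $\gamma$ be a curve in $\partial\Omega$ with velocity $e$ at $x$. We pair $(T\circ\gamma)''=\nabla\Phi_{ee}+A\gamma''$ with $n^*$, and use (3.3) and the curvature bounds. This gives
$$|Ae|^2+\langle\nabla\Phi_{ee},n^*\rangle\le\kappa\lambda|e|^2\qquad(e\perp n).\tag{3.5}$$
Finally, set
$$M:=\max\Bigl\{1,\max_\Omega\|A\|_{\rm op}\Bigr\},\qquad m_0:=\max\{A(x)[e]:x\in\partial\Omega,\ e\perp n,\ |e|=1\}.$$

### 3.2 The linearised Monge–Ampère operator

Let $\mathcal Lf:=\operatorname{tr}(A^{-1}\nabla^2f)-\langle\nabla W(T),\nabla f\rangle$. Differentiating $\log\det A=\mathrm{const}-V+W(T)$, we obtain
$$\mathcal L\langle v,T\rangle=-\langle\nabla V,v\rangle,\qquad\mathcal L\Phi_{vv}=\operatorname{tr}\bigl((A^{-1}\partial_vA)^2\bigr)-V_{vv}+\nabla^2W(T)[Av].$$
The trace is nonnegative. Thus, for every fixed vector $v$,
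$$|\mathcal L\langle v,x\rangle|,\ |\mathcal L\langle v,T\rangle|\le\theta d|v|,\qquad\mathcal L\Phi_{vv}\ge-2\theta dM^2|v|^2.\tag{3.6}$$

**Lemma 3.1 (Boundary maximum principle).** *Let $u\in C^2(\Omega)$ satisfy $\mathcal Lu\ge-bd$, where $b>0$. Suppose that $u|_{\partial\Omega}$ is maximal at $x_0$. Then $u\le u(x_0)+2\kappa b$ on $\Omega$, and $\nabla u(x_0)=tn_0$ with $t\ge-3\kappa b$.*

*Proof.* Each potential has oscillation at most $2\theta d$. Hence
$$\det A\le e^{4\theta d}|K|/|\Omega|\le(2\kappa)^d,$$
and $\operatorname{tr}A^{-1}\ge d/(2\kappa)$. The function $\psi:=\frac12(|x-x_0+n_0|^2-1)$ satisfies $-\frac12\le\psi\le0$ and $|\nabla\psi|\le1$ on $\Omega$. Therefore $\mathcal L\psi\ge d/(2\kappa)-\theta d>d/(3\kappa)$.

It follows that $u+3\kappa b\psi$ has no interior maximum, so it is maximal at $x_0$. Both assertions follow, because $\psi(x_0)=0$ and $\nabla\psi(x_0)=n_0$. ∎

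### 3.3 Obliqueness

**Proposition 3.2 (Obliqueness).** *We have $\chi\ge1/C$ on $\partial\Omega$.*

*Proof.* From (S2), we use only the gradient bounds. These are symmetric in the two measures, and $\chi$ is unchanged when $T$ is replaced by $T^{-1}$. We may thus assume that $\Omega$ is regular.

To avoid differentiating $n^*$, we estimate the depth of $T(x)-\varepsilon n$ in $K$. Set $\varepsilon:=1/(100\kappa^2\Gamma)$, and let $(x_0,\eta)$ minimise
$$F(x,\eta):=h_K(\eta)-\langle\eta,T(x)-\varepsilon n\rangle\qquad\text{on }\partial\Omega\times\mathbb S^{d-1}.$$
Denote the minimum by $F_0$. Since $F(x,n^*)=\varepsilon\chi(x)$, we have $\chi\ge F_0/\varepsilon$ everywhere. Also $|F_0|\le\varepsilon$.

Put $y_1:=\nabla h_K(\eta)$. Stationarity in $\eta$ gives
$$y_1-y_0=F_0\eta-\varepsilon n_0.\tag{3.7}$$
In particular, $|\eta-n_0^*|\le2\kappa\varepsilon$ by (3.1).

We claim that $\langle\eta,n_0\rangle\ge0$. By minimality in $x$ and (3.2), the function
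$$u:=\langle\eta,T\rangle-\varepsilon\langle\eta,S_0(x-x_0)\rangle-\varepsilon\Gamma p$$
attains its boundary maximum at $x_0$. By (3.6), $\mathcal Lu\ge-2\theta d$. We apply Lemma 3.1 and pair $\nabla u(x_0)$ with $n_0^*$, which gives
$$\varepsilon\langle S_0\eta,n_0^*\rangle\le\lambda_0\langle\eta,n_0\rangle+(\varepsilon\Gamma+6\kappa\theta)\chi_0.$$
If $\langle\eta,n_0\rangle<0$, then $\chi_0\le2\kappa\varepsilon$, and the right-hand side is less than $\varepsilon/2$. The left-hand side is at least $\varepsilon(1-\chi_0^2-2\kappa^2\varepsilon)>\varepsilon/2$. This proves the claim.

Now (3.1) for $K$ and (3.7) give
$$F_0=\langle\eta,y_1-y_0\rangle+\varepsilon\langle\eta,n_0\rangle\ge\tfrac12|y_1-y_0|^2\ge\tfrac12(\varepsilon-|F_0|)^2.$$
Hence $F_0\ge\varepsilon^2/8$ and $\chi\ge\varepsilon/8$. ∎

In particular, $|\pi_xv|\le C|v|$ and $a(x,v)\le Cm_0|v|^2$.

### 3.4 The normal estimate

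**Proposition 3.3 (Normal estimate).** *We have $\lambda\le C(1+m_0)$ on $\partial\Omega$.*

*Proof.* Fix $x_0\in\partial\Omega$, and let
$$G(x):=\Phi(x)-\Phi(x_0)-\langle y_0,x-x_0\rangle\ge0.$$
Along every unit-speed geodesic of $\partial\Omega$, the second derivative of $G$ is at most $m_0+2\kappa$. A nonnegative function on $\mathbb R$ with $f''\le b$ satisfies $f'^2\le2bf$. For $x\in\partial\Omega$, write $y-y_0=w+tn$ with $w\perp n$. Since $w$ is the tangential gradient of $G$,
$$|w|^2\le2(m_0+2\kappa)G(x).$$

By convexity of $K$, we have $\langle y-y_0,n^*\rangle\ge0\ge\langle y-y_0,n_0^*\rangle$. As $|t|\le2$, these inequalities imply
$$t\chi\ge-|w|,\qquad t\chi_0\le|w|+2\kappa|x-x_0|.$$
Proposition 3.2 gives $|y-y_0|\le C(|w|+|x-x_0|)$. By (3.1) for both bodies, there is $C_1\le C$ such that
$$u:=q-C_1(1+m_0)G-C_1p\le0\qquad\text{on }\partial\Omega,$$
with equality at $x_0$.

Since $\mathcal LG=d-\langle\nabla W(T),T-y_0\rangle\le2d$, we have $\mathcal Lu\ge-C(1+m_0)d$. Moreover, $\nabla u(x_0)=(C_1-\lambda_0)n_0$. Lemma 3.1 completes the proof. ∎

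### 3.5 The tangential estimate

Let $0<\sigma\le\sigma_0$, where $\sigma_0$ is a sufficiently small universal negative power of $2\kappa$. The constants below do not depend on $\sigma$.

**Lemma 3.4 (An affine majorant).** *There are $x_0\in\partial\Omega$, a vector $e\perp n_0$ with $|e|\le2$, and vectors $\xi,\zeta$ with $|\xi|\le C\sigma^{-3}$ and $|\zeta|\le C\sigma$, such that $m:=A(x_0)[e]\ge m_0$ and*
$$a(x,e)\le m\bigl(1+\langle\xi,x-x_0\rangle+\langle\zeta,y-y_0\rangle\bigr)\qquad(x\in\partial\Omega).\tag{3.8}$$

*Proof.* The functions $p$ and $q$ are linear in $x-x_0$ and $y-y_0$. By (3.1), it therefore suffices to prove (3.8) with the additional error
$$C\sigma^{-3}|x-x_0|^2+C\sigma|y-y_0|^2\tag{3.9}$$
inside the bracket. This error also absorbs $C\sigma^{-1}|x-x_0||y-y_0|$.

*Case 1: $\Omega$ is regular.* Choose $x_0$ and a unit vector $e$ which attain $m_0$. Then $a(x,e)\le m_0|\pi_xe|^2$, and
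$$|\pi_xe|^2=1-2b(x)\langle e,n-n_0\rangle+\frac{\langle e,n-n_0\rangle^2}{\chi^2},\qquad b(x):=\frac{\langle e,n^*\rangle}\chi.$$
We have $|b|\le C$ and $|b(x)-b(x_0)|\le C(|x-x_0|+|y-y_0|)$. By (3.2),
$$|\pi_xe|^2\le1-2b(x_0)\langle S_0e,x-x_0\rangle+C|x-x_0|^2+C|x-x_0||y-y_0|,$$
which has the required form.

*Case 2: $K$ is regular.* Now (3.2) is not available for $n$, so we freeze this normal by doubling the variables. Maximise
$$\frac{a(x,v)}{1+\sigma^{-2}|x-z|^2}\qquad\text{over }x,z\in\partial\Omega,\quad v\perp n(z),\quad|v|=1.$$
Let $(x_0,z,v)$ be a maximiser, and put $\tilde n:=n(z)$. The maximum is at least $m_0$, whereas $a(x_0,v)\le Cm_0$. Hence $|x_0-z|\le C\sigma$.

Set $e:=\pi_{x_0}v$. Then $m=a(x_0,v)\ge m_0$ and $|e-v|\le C\sigma$. In particular, $|e|\le2$ and $|\langle e,\tilde n\rangle|\le C\sigma$.

Let $\chi_*=1/C$ be the lower bound from Proposition 3.2, and put $\delta:=\chi_*/(4\kappa)$. For small $\sigma_0$, we have $|x_0-z|\le\delta$. If $|x-x_0|\le\delta$, then $n^*$ belongs to the convex set $\{\eta:|\eta|\le1,\ \langle\eta,\tilde n\rangle\ge\chi_*/2\}$. On this set, define
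$$f(\eta):=\Bigl|e-\frac{\langle e,\tilde n\rangle}{\langle\eta,\tilde n\rangle}\eta\Bigr|^2.$$
The first two derivatives of $f$ have norm at most $C\sigma$, and $f(n_0^*)=|v|^2=1$.

The vector inside the norm is orthogonal to $\tilde n$, and $a(x,\cdot)$ is unchanged by adding multiples of $n^*$. Maximality therefore gives
$$a(x,e)\le m\,f(n^*)\,\frac{\sigma^2+|x-z|^2}{\sigma^2+|x_0-z|^2}\qquad(|x-x_0|\le\delta).$$
By (3.1) and (3.2) for $K$,
$$f(n^*)=1+\langle\zeta_0,y-y_0\rangle+O(C\sigma|y-y_0|^2),\qquad|\zeta_0|\le C\sigma.$$
The last factor equals $1+\langle\xi_0,x-x_0\rangle+O(\sigma^{-2}|x-x_0|^2)$ with $|\xi_0|\le\sigma^{-1}$. In the product, the cross term is at most $C\sigma^{-1}|x-x_0||y-y_0|$. This proves (3.8), up to (3.9), for $|x-x_0|\le\delta$.

For $|x-x_0|>\delta$, we have $a(x,e)\le Cm$, and the two linear terms are bounded by $C/\sigma$. It suffices to increase the first constant in (3.9). ∎

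**Proposition 3.5 (Tangential estimate).** *If $\theta M^2\le1$, then $m_0^2\le C(\sigma M^2+\sigma^{-3}M)$.*

*Proof.* Take the data of Lemma 3.4, and note that $m\le4M$. On the boundary, $\lambda\langle e,n\rangle^2/\chi\le C_2Mp$ for some $C_2\le C$. By (3.4) and (3.8), the function
$$u:=\Phi_{ee}-m\langle\xi,x-x_0\rangle-m\langle\zeta,T-y_0\rangle-C_2Mp$$
attains its boundary maximum at $x_0$. By (3.6),
$$\mathcal Lu\ge-C\sigma^{-3}\theta M^2d\ge-C\sigma^{-3}d.$$
Lemma 3.1 gives $\langle\nabla u(x_0),n_0^*\rangle\ge-C\sigma^{-3}$. Thus
$$-\langle\nabla\Phi_{ee}(x_0),n_0^*\rangle\le m|\xi|+m\lambda_0|\zeta|+C_2M+C\sigma^{-3}\le C(\sigma M^2+\sigma^{-3}M).$$
Insert this into (3.5), and use $m_0\le m\le2|A(x_0)e|$. ∎

### 3.6 The global estimate

**Proposition 3.6 (Global estimate).** *There is $C_*\ge1$, bounded by a universal power of $2\kappa$, such that (S1), (S2) and $\theta\le(2C_*)^{-2}$ imply $M\le C_*$.*

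*Proof.* Suppose first that $\theta M^2\le1$. By (3.4) and Propositions 3.2 and 3.3, $\|A\|_{\rm op}\le C(1+m_0)$ on the boundary. Lemma 3.1, applied to $\Phi_{vv}$ with $|v|=1$ and $b=2$, gives $M\le C(1+m_0)$. By Proposition 3.5,
$$M^2\le C(\sigma M^2+\sigma^{-3}M).$$
Choose $\sigma:=\min\{\sigma_0,1/(2C)\}$. We obtain a constant $C_*$ for which
$$\theta M^2\le1\quad\Longrightarrow\quad M\le C_*.\tag{3.10}$$

To remove the hypothesis, let $\Phi_t$ and $M_t$ correspond to the potentials $tV$ and $tW$, where $0\le t\le1$. We verify that $M_t$ is continuous. Let $k$ be a smooth defining function of $K$, and consider
$$\log\det\nabla^2u+tV-tW(\nabla u)=c,\qquad k(\nabla u)|_{\partial\Omega}=0,\qquad\int_\Omega u=0,$$
with unknown $(u,c)\in C^{2,1/2}(\Omega)\times\mathbb R$. At $\Phi_t$, the linearisation is
$$(w,b)\longmapsto\bigl(\mathcal Lw-b,\ |\nabla k|\langle\nabla w,n^*\rangle\bigr).$$
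It is oblique by (3.3), injective by Hopf's lemma, and hence invertible by the Fredholm alternative, exactly as in [4, Proposition 3.1]. The implicit function theorem gives a continuous local branch of strictly convex solutions. Their gradients are injective and map $\partial\Omega$ into $\partial K$, so they map $\Omega$ onto $K$. The equation and Brenier's uniqueness theorem identify them with the Brenier maps. Thus $M_t$ is continuous.

At $t=0$, (S2) holds with arbitrarily small $\theta$, so (3.10) gives $M_t\le C_*$ there. For every $t$, (3.10) and $\theta\le(2C_*)^{-2}$ exclude $M_t\in(C_*,2C_*]$. By continuity, $M_1\le C_*$. ∎

## 4. Approximation and proofs of the main theorems

*Proof of Theorem 1.1.* The upper bound follows from Proposition 2.2 and Lemma 2.3. For the lower bound, let $a,b$ be the endpoints of a diameter. The sets $\frac34a+\frac14K$ and $\frac34b+\frac14K$ have $\nu$-measure $4^{-d}$ and lie at distance at least $D/2$. Statement (2.3) holds for every transport map. With $j=2$, it gives preimages at distance at most $4\sqrt{3d}$. Hence the Lipschitz constant is at least $D/(8\sqrt{3d})\ge D/(14\sqrt d)$. ∎

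*Proof of Corollary 1.2.* Let $y,y'$ be admissible in the definition of $\ell(K)$. In the first case, $\|y-y'\|_K\le(\alpha d)^{-1/p}$, so $\ell(K)\le\frac D2(\alpha d)^{-1/p}$. Moreover, $\alpha\le1$ necessarily, so $d^{-1/2}\le(\alpha d)^{-1/p}$.

In the second case, the midpoint is at distance at most $D/d$ from $\partial K$. By the parallelogram law in each defining ball, this distance is at least $|y-y'|^2/(8R)$. Hence $\ell(K)^2\le8RD/d$. Since $D\le2R$, Theorem 1.1 gives the result. ∎

*Proof of Theorem 1.3.* Translate both bodies so that the origin is interior. Average each support function over $SO(d)$ against smooth probability densities which concentrate at the identity. This preserves pinching and regularity, and produces smooth bodies converging in the Hausdorff metric.

After dilations by suitable factors tending to one, we obtain smooth bodies $\Omega_j\subset\operatorname{int}\Omega$ and $K_j\subset\operatorname{int}K$. They are $2\kappa$-pinched, and one of them is $2\kappa$-regular. Mollify $V$ and $W$ at sufficiently small scales. Their gradient bounds and one-sided Hessian bounds are preserved on these bodies.

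For a large universal $N$, Proposition 3.6 applies with $2\kappa$ in place of $\kappa$. It bounds the Lipschitz constants of the approximating maps by $(2\kappa)^N$. Along a subsequence, the normalised potentials converge in $C^1_{\rm loc}(\operatorname{int}\Omega)$. The source and target densities converge in $L^1$, so the limiting convex gradient transports $\mu$ to $\nu$. It is therefore the Brenier map, and it obeys the same bound.

For uniform measures, the hypotheses are symmetric, so the result also applies to $T^{-1}$. ∎

*Proof of Corollary 1.4.* Apply Theorem 1.3 with $\Omega=B$ and $V=W=0$. Composition with $T$ preserves $L^2$ norms for the normalised measures, and it changes Dirichlet energies by a factor between $(2\kappa)^{-2N}$ and $(2\kappa)^{2N}$. The min–max principle gives the eigenvalue bounds. ∎

## 5. Failure under curvature bounds alone

### 5.1 The bodies

Let $d\ge4$. We write points as $(x_1,x_2,w)$ with $w\in\mathbb R^{d-2}$, and let $J$ exchange $x_1$ and $x_2$. For $\alpha=s\omega$, where $s\in[0,1]$ and $\omega\in\mathbb S^{d-3}$, define
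$$P_\alpha:=\bigl(s^2,\ s,\ (s-s^2/2)\omega\bigr),\qquad Z_\alpha:=\bigl(s-1,\ 2s(s-1),\ 4s\omega\bigr).$$
We have $1/2\le|Z_\alpha|\le5$, and we set $n_\alpha:=Z_\alpha/|Z_\alpha|$.

**Lemma 5.1 (Prescribed normals).** *There are universal $r,R>0$ and a convex body $\Omega$, invariant under $O(d-2)$ acting on $w$, such that $(R+r)^{-1}\Omega$ is $(1+R/r)$-pinched and each $P_\alpha$ lies on $\partial\Omega$ with outer normal $n_\alpha$.*

*Proof.* For $\beta=t\omega'$, a direct expansion gives
$$\langle Z_\alpha,P_\alpha-P_\beta\rangle=(1+s)(s-t)^2+4s(t-t^2/2)\bigl(1-\langle\omega,\omega'\rangle\bigr)\ge|\alpha-\beta|^2.$$
Both $P_\alpha$ and $n_\alpha$ are Lipschitz in $\alpha$, with universal constants. Put $Q_\alpha:=P_\alpha-rn_\alpha$. For small $r$ and large $R$,
$$\langle n_\alpha,Q_\alpha-Q_\beta\rangle=\langle n_\alpha,P_\alpha-P_\beta\rangle-\tfrac r2|n_\alpha-n_\beta|^2\ge\frac{|\alpha-\beta|^2}{10}\ge\frac{|Q_\alpha-Q_\beta|^2}{2R}.$$
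Thus every $Q_\beta$ belongs to $\Omega':=\bigcap_\alpha B(Q_\alpha-Rn_\alpha,R)$. The invariant body $\Omega:=\Omega'+B(0,r)$ contains $P_\alpha$ and lies in $B(Q_\alpha-Rn_\alpha,R+r)$. Hence it has the prescribed boundary points and normals.

Since $h_\Omega=h_{\Omega'}+r|\cdot|$, it remains to recall why $R|\cdot|-h_{\Omega'}$ is convex. For $y,y'\in\Omega'$ and $t\in[0,1]$, the ball of radius $t(1-t)|y-y'|^2/(2R)$ about $(1-t)y+ty'$ lies in $\Omega'$. Let $y$ maximise $\langle u,\cdot\rangle$ for a unit vector $u$, and let $t\downarrow0$. We obtain $\Omega'\subset B(y-Ru,R)$. Therefore $R|\cdot|-h_{\Omega'}\ge\langle Ru-y,\cdot\rangle$, with equality at $u$. This function is thus a supremum of linear functions. ∎

### 5.2 Proof of Theorem 1.5

Let $\Omega$ be given by Lemma 5.1, and let $K:=J\Omega$. A common dilation of the two bodies does not change $M:=\operatorname{Lip}(T)$, so we may work with this pair. We may also assume that $M\le d$.

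*Symmetry.* Uniqueness of the Brenier map gives $\nabla\Psi=T^{-1}=JTJ$. Hence $M\ge1$, both potentials are $M^{-1}$-strongly convex, and almost everywhere
$$M^{-1}\mathrm{Id}\preceq A\preceq M\,\mathrm{Id},\qquad\det A=1.$$
The map $T$ also commutes with $O(d-2)$. For $w\ne0$, its $w$-component is therefore $b(x)w$ for a continuous scalar function $b$. Wherever $T$ is differentiable, $b$ is an eigenvalue of $A$ of multiplicity at least $d-3$. Thus $M^{-3}\le b^{d-3}\le M^3$, and by continuity,
$$|b-1|\le\eta:=C\,\frac{\log d}d\qquad(w\ne0).\tag{5.1}$$

*The Fenchel gap.* For $x\in\Omega$, set
$$E(x):=\Phi(x)+\Psi(Jx)-\langle x,Jx\rangle\ge0.$$
Then $\nabla E(x)=2(T(x)-Jx)$. Since $\Phi(x)=\langle x,T(x)\rangle-\Psi(T(x))$, convexity of $\Psi$ gives
$$E(x)\le\langle\nabla\Psi(Jx)-x,\ Jx-T(x)\rangle\le|T(x)-Jx|^2.\tag{5.2}$$

Fix $\omega$, and write $P(s)=P_{s\omega}$ and $Z(s)=Z_{s\omega}$. The curve was chosen so that
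$$(1-s)P'=-JZ+(1+s)^2(0,0,\omega).\tag{5.3}$$
The vector $JZ$ is an outer normal of $K$ at $JP$. By uniform convexity and (5.2),
$$\langle JZ,\ JP-T(P)\rangle\ge c|T(P)-JP|^2\ge cE(P).$$
By (5.1), $|\langle T(P)-JP,(0,0,\omega)\rangle|\le\eta/2$. Pairing (5.3) with $\nabla E(P)$, we obtain
$$(1-s)\frac d{ds}E(P(s))\ge2cE(P(s))-4\eta.$$
If $E(P(s))-2\eta/c$ were positive at some $s<1$, it would subsequently grow at least like $(1-s)^{-2c}$. This is impossible, because $E$ is bounded. Therefore $E(P(s))\le C\eta$ on $[0,1]$. In particular, $E(0)\le C\eta$.

*Conclusion.* The point $X:=(s^2,s,0)$ lies in $\Omega$, as it is the midpoint of $P_{s\omega}$ and $P_{-s\omega}$. Integration of $\nabla E$ from $X$ to $P(s)$, with (5.1), gives $E(X)\le C\eta$.

The function $t\mapsto E(tX)$ on $[0,1]$ has distributional second derivative at least
$$2|X|^2/M-2\langle X,JX\rangle\ge2s^2/M-4s^3.$$
For $s=1/(4M)$, the last expression equals $1/(16M^3)$. Since $E(X/2)\ge0$,
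$$\frac1{64M^3}\le E(0)+E(X)-2E(X/2)\le C\,\frac{\log d}d.$$
This proves the theorem. ∎

## 6. Optimality and open questions

**Remark 6.1 (The chord bound).** The power $d^{-1/p}$ in Corollary 1.2 is optimal for every $p\ge2$. Consider $K=\{(t,w)\in\mathbb R\times\mathbb R^{d-1}:|t|^p+|w|^p\le1\}$. Its diameter is at most $2\sqrt2$, and its norm embeds isometrically in $L_p$, so the hypothesis holds with $\alpha$ depending only on $p$. The first marginal has density proportional to $(1-|t|^p)^{(d-1)/p}$ and standard deviation of order $d^{-1/p}$. The Gaussian Poincaré inequality gives the matching lower bound.

Theorem 1.1 is not sharp for every body. For the unit cube, $\ell(K)$ has order $\sqrt d$, while the Brenier map has a bounded Lipschitz constant.

**Remark 6.2 (The size of the potentials).** In Theorem 1.3, the small factor $\theta$ cannot be replaced by an arbitrary constant. Take $\Omega=K=B(0,1)$, $V=0$ and $W=-dy_1^2$. The first marginal of $\nu$ is even, with density proportional to $(1-t^2)^{(d-1)/2}e^{dt^2}$. It gives exponentially small mass to $[-1/10,1/10]$. The Poincaré constant of $\nu$, and hence the Lipschitz constant of every transport from $\mu$, is exponentially large in $d$.

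**Question 6.3.** What is the largest possible growth in $d$ of $\operatorname{Lip}(T)$ for uniform measures on two $\kappa$-pinched bodies? Does a fixed modulus of continuity for the curvature of one body suffice for a dimension-free bound?

**Question 6.4.** Among convex bodies which are intersections of balls of radius $R$, does the ball maximise the Lipschitz constant of the Brenier map from $\gamma_d$ to the uniform measure? Theorem 1.1 and Corollary 1.2 show this up to a universal factor.
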